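# Assistive Dueling Bandits in Expectation: The Cost of Users Who Play Favorites

Claude

*Autonomous unpublished manuscript*

## Abstract

In an assistive dueling bandit, an assistant that never sees rewards offers two of $K$ arms per round to a human who is still learning their values. Bedaywi et al. [2026] show that if her regret over $n$ showings of any pair is about $\sqrt n$ with high probability, the team can reach regret $\tilde O(\sqrt{KT})$. We ask what happens when her regret is bounded only **in expectation**, as in most bandit guarantees.

We determine the minimax regret for every concave bound, up to a factor $O(\log^4K)$. For expected regret $\sqrt n$ it is
$$\tilde\Theta\left(\min\{T,\;K^{4/5}T^{3/5},\;K^{3/2}T^{1/2}\}\right).$$
Over long horizons, assistance therefore costs a full factor of $K$. Moreover, no single assistant is nearly optimal for all learning rates. The cause is **correlation between pairs**: when the human learns each pair independently, $\tilde O(\sqrt{KT})$ is attainable again.

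## 1 Introduction

A recommender that learns from choices needs some guarantee about the person making them. Bedaywi et al. [2026] propose a weak and appealing one: on each pair of items, the user has low regret. Their assistant makes the team almost as effective as a single learner with direct access to all arms and rewards.

Their analysis needs the guarantee to hold on all pairs at once, so it invokes each with failure probability of order $1/(TK^2)$. Many good learners offer much less. Algorithms tuned for expected regret can have very heavy regret tails [Fan and Glynn, 2021]. From a bound $g$ on expected regret, Markov's inequality gives only $g/\delta$ at failure probability $\delta$, and the known bound on the team's regret then exceeds $T$. This leads to our question:

*How well can one assist a user who is no-regret only in expectation?*

**Users Who Play Favorites.** Picture a user who adopts a random item as her favorite and is slow to abandon it. A given pair contains the favorite with probability $2/K$. She can therefore be about $K$ times more stubborn on such pairs and still meet her guarantee. The assistant cannot avoid these pairs, because a user whose favorite really is far better would make the same choices. We show that this effect, applied to one favorite and a group of runners-up, determines the minimax regret.

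**Algorithm Design Without Reliable Comparisons.** An expectation bound controls a pair chosen in advance. It says much less about a pair that the human's own choices have singled out. Our assistant uses a random ordering of the arms to charge all of its regret to a few pairs fixed before play. It builds a shortlist, then repeatedly offers the human's last choice against a random member of that list.

For pairwise regret $\sqrt n$, the rates up to logarithms are as follows.

| Guarantee on each pair | Horizon | Minimax regret |
|---|---|---|
| High probability [Bedaywi et al., 2026] | $T\ge K$ | $\sqrt{KT}$ |
| Expectation | $K\le T\le K^2$ | $T$ |
| Expectation | $K^2\le T\le K^7$ | $K^{4/5}T^{3/5}$ |
| Expectation | $T\ge K^7$ | $K^{3/2}T^{1/2}$ |
| Expectation, independent pairs | $T\ge K$ | $\sqrt{KT}$ |

## 2 Related Work

The closest work is Bedaywi et al. [2026]. From them we take the model, the conversion of regret into comparison error, and the doubling and filtering ideas used in Section 4.4. Their lower bound $\Omega(\min\{T,Kg(T/K)\})$ hides the best arm behind a burn-in period. Ours adds random favorites to that construction.

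Assistance of a learning human was studied by Chan et al. [2019]. Ananthakrishnan et al. [2026] give regret bounds for assistance games in which the human knows her preferences and the assistant sees rewards. Yao et al. [2022] learn from a user with linear utilities, and Cheng et al. [2024] model a learning user through decaying corruption. We know of no earlier treatment of users constrained only by their expected regret on each pair.

Max-finding with imprecise comparisons [Ajtai et al., 2015, Acharya et al., 2018] assumes that well-separated items are always ordered correctly, which fails here. Knock-outs with growing match lengths appear in Falahatgar et al. [2017], and Beygelzimer et al. [2009] bound the error of a bracket by pairwise regrets. Our shortlist also borrows nested random subsets from Valiant and Vazirani [1986] and an acceptance rule in the style of Lepskii [1991]. Our second stage follows the chain behind the Markov tournament solution [Laslier, 1997]. It is a memoryless relative of Winner Stays [Chen and Frazier, 2017].

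## 3 Preliminaries

### 3.1 Notation

We write $[K]=\{1,\dots,K\}$ and $\Lambda=\log_2(2K)$, and assume $T\ge K\ge2$. Implied constants are universal. Tildes hide powers of $\Lambda$ and $\log T$.

### 3.2 The Assistive Dueling Bandit Setting

Arm $i\in[K]$ gives i.i.d. rewards in $[0,1]$ with mean $\mu_i$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. In round $t$ the assistant shows a menu $S_t\in[K]^2$, which may repeat an arm. The human pulls some $i_t\in S_t$ and sees its reward. The assistant sees only $i_t$.

**Definition 1 (Human Regret).** $R(T)=\sum_{t\le T}\Delta_{i_t}$.

### 3.3 The Human Model

Let $\Gamma_{ij}[n]$ be the sum of $\max\{\mu_i,\mu_j\}-\mu_{i_t}$ over the first $n$ rounds that show $\{i,j\}$, or over all such rounds if there are fewer.

**Definition 2 (Rationality in Expectation).** A human is *$g$-rational in expectation* on an instance if $\mathbb E\,\Gamma_{ij}[n]\le g(n)$ for every assistant, every pair and every $n$. She is *flawless* if all $\Gamma_{ij}[n]$ are zero.

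Throughout, $g:\mathbb R_+\to\mathbb R_+$ is concave and nondecreasing, with $g(0)=0$ and $g(1)\ge1$. Then $g(t)/t$ is nonincreasing. Hence $g(Ct)\le Cg(t)$ for $C\ge1$, and
$$\min\{n,n'\}\le \frac{n'}{g(n')}\,g(n)\qquad(n,n'>0).\tag{1}$$

Let $R_g^*(K,T)$ be the infimum over assistants of the supremum of $\mathbb E R(T)$ over instances and humans satisfying Definition 2. The assistant may know $g$ and $T$.

**Definition 3 (Separable Humans).** A human is *separable* if her choices on each pair are read in order from a random sequence, or *tape*, and the tapes are independent of each other and of the assistant.

A human who runs a separate bandit algorithm on each pair is separable.

## 4 Near-Optimal Assistants for Expected Regret

Section 4.1 records what an expectation bound says about a comparison. Section 4.2 builds the shortlist, and Section 4.3 gives the assistant and the main theorem. Section 4.4 treats separable humans.

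### 4.1 Regret Bounds for a Single Match

A *match of length $n$* consists of the first $n$ showings of a pair. The arm chosen more often wins, with ties going to the smaller index.

**Observation 1.** *If $j$ wins a match of length $n$ against $i$, then $\mu_i-\mu_j\le2\Gamma_{ij}[n]/n$.*

*Proof.* Arm $j$ was chosen at least $n/2$ times. ∎

Fixing the assistant's random seed yields another assistant. So Definition 2 also holds conditionally on the seed, with the pair and $n$ allowed to depend on the seed. They may not depend on the human's choices. For example, the final of a knock-out on $b$ arms can involve any of about $b^2/4$ pairs, and the human can spend the error allowance of all of them on the one that occurs.

### 4.2 Shortlisting: Lists and Delegates

Fix integers $k\in[K]$ and $m\ge1$. Let $b=\lceil K/k\rceil$ and $L=\lceil\log_2b\rceil$. Draw a uniformly random ordering $\pi$ of the arms and cut it into $k$ *lists*, each of length $\lfloor K/k\rfloor$ or $b$.

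Within a list, let $A_\ell$ be the first $2^\ell$ arms, or the whole list if it is shorter. The *blocks* are $B_0=A_0$ and $B_\ell=A_\ell\setminus A_{\ell-1}$ for $1\le\ell\le L$. Each list is processed as follows.

1. Run a knock-out in each nonempty block. At the start of round $r=0,\dots,L-1$, each consecutive segment of $2^r$ arms has one survivor (the last segment may be shorter). Pair off consecutive segments and let their survivors play matches of length $2^rm$. An unpaired survivor advances.
2. Let every two block winners play a match of length $bm$. *Accept* a block winner if it beat the winners of all earlier blocks. The arm in $B_0$ is always accepted.
3. For $0\le\ell\le L$, the *delegate* of $A_\ell$ is the last accepted arm in $A_\ell$.

A *slot* is a list together with a level $\ell$. There are $\sigma=k(L+1)$ slots, each with one delegate.

### 4.3 Letting the Winner Stay

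**Algorithm 1: Winner Stays on a Shortlist**

- **Stage 1.** Compute the delegates.
- **Stage 2.** Set $c_1=1$. At step $t=1,2,\dots$, draw a slot uniformly at random and show its delegate together with the *champion* $c_t$. Let $c_{t+1}$ be the arm that the human pulls.

When $k=K$, Stage 1 takes no rounds and each challenger is a uniformly random arm. We call this parameter-free case the *plain assistant*.

For $k\in[K]$, let $y_k=Kk\,g(T/k)$, and let $x_k>0$ solve $x^2=KT\,g(x/k)$. The solution exists and is unique, because $g(x/k)/x^2$ decreases strictly and continuously from $\infty$ to $0$. Informally, $x_k$ is the cost of narrowing the field to $k$ lists, and $y_k$ is the cost of playing among their delegates. Define
$$\Psi_g(K,T)=\max_{k\in[K]}\min\{T,\;x_k,\;y_k\}.$$

**Theorem 4.1 (Minimax Regret).** *For every $g$ and all $T\ge K\ge2$,*
$$\tfrac1{256}\,\Psi_g(K,T)\;\le\;R^*_g(K,T)\;\le\;O(\Lambda^4)\,\Psi_g(K,T).$$
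*Algorithm 1 attains the upper bound for suitable $k$ and $m$.*

The lower bound is proved in Appendix A, and the upper bound in Appendices B and C.

**Corollary 1 (Polynomial Learning Rates).** *For $g(t)=t^\alpha$ with $0<\alpha<1$ and $\gamma=1-\alpha$,*
$$R_g^*(K,T)=\tilde\Theta\left(\min\left\{T,\;\;T\,(K/T^{\gamma})^{1/(1+\gamma^2)},\;\;K^{1+\gamma}T^\alpha\right\}\right).$$
*For $\alpha=1/2$ this is $\tilde\Theta(\min\{T,K^{4/5}T^{3/5},K^{3/2}T^{1/2}\})$.*

### 4.4 Lazy Brackets for Separable Humans

Heavy tails alone do not explain Theorem 4.1. For a separable human, a fixed bracket is accurate, since the tape deciding a match is independent of the tapes that selected its players. Playing the whole bracket is expensive, however, because it shows pairs of poor arms. Filtering against an incumbent first introduces bias: if the incumbent is the unique best arm, exactly the misleading pairs pass. We instead compute the winner of the *unfiltered* bracket while skipping matches that cannot affect it.

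Fix a binary tree of depth $D=\lceil\log_2K\rceil$ with leaves $[K]$. Identify a node $v$ with its set of leaves, and write $\bar v$ for its sibling. In phase $s=0,1,\dots$, write $i\to j$ if $i$ would win their match of length $2^s$. Let $w(v)$ be the winner of the bracket below $v$ under this relation.

**Algorithm 2: The Lazy Bracket**

- **Scan$(v)$**, used once $w(v)$ is known. For each $j\in\bar v$, show $\{w(v),j\}$ until its total number of showings is $2^s$. Return $\{j\in\bar v:j\to w(v)\}$.
- **Find$(v,W)$.** At a leaf, return its arm if that arm lies in $W$, and $\bot$ otherwise. At an internal node, for each child $u$, set $x=\mathrm{Find}(u,W)$, and return $x$ if $x\ne\bot$ and $\mathrm{Find}(\bar u,\mathrm{Scan}(u))=\bot$. If neither child succeeds, return $\bot$.
- **Phase $s$.** Start at the leaf of the previous phase's winner $c$ (initially $c=1$) and climb to the root. At each non-root node $v$, compute $x=\mathrm{Find}(\bar v,\mathrm{Scan}(v))$. The parent's winner is $x$ if $x\neq\bot$, and $w(v)$ otherwise.

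**Theorem 4.2 (Separable Humans).** *With a separable human who is $g$-rational in expectation, Algorithm 2, which uses neither $g$ nor $T$, satisfies*
$$\mathbb ER(T)\le 8KD^3\sum_{s\ge0:\;2^s\le4T/K}g(2^s)=\tilde O\big(Kg(T/K)\big).$$

The proof is in Appendix D. In particular, take the hard human of Theorem 4.1, keep the law of her behavior on each pair, and make the pairs independent. The polynomial loss disappears.

### 4.5 Extensions

Appendix A contains three further results.

- No assistant is nearly minimax optimal for all $g$ at once. Among assistants with regret $\tilde O(K)$ on flawless humans, the plain assistant is nearly optimal (A.2).
- When $g(t)\ge\sqrt t$, the lower bound holds for humans who meet their guarantee, up to a constant, on *every* instance (A.3).
- Even under the bound $\sqrt{t\ln(1/\delta)}$ considered by Bedaywi et al. [2026], regret $\Omega(\sqrt{KT\log K})$ is unavoidable (A.4).

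## 5 Discussion

Expected and high-probability guarantees often give similar rates for a lone learner. For an assisted learner they can differ by a factor of $K$, because her errors influence which pairs she is shown. Removing this loss takes further information about her, such as light tails or independence across pairs.

Theorem 4.1 leaves a gap of $O(\log^4K)$, and we have not evaluated the algorithms empirically. It would be interesting to find the rates under bounds on higher moments of $\Gamma_{ij}[n]$, or under the stronger requirement that the expectation bound hold at stopping times.

## A Lower Bounds

### A.1 A Matching Lower Bound

Fix $k\in[K-1]$, $z\in(0,T]$ and $\varepsilon\in(0,1]$. Set $n_1=4T/k$ and $n_0=z/k$.

Given a favorite $c$ and a set $F\not\ni c$ of $k$ runners-up, the *$(c,F)$-ranking* puts $c$ first, then $F$, then the remaining arms. Each group is ordered by index.

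In instance $I_i$, arm $i$ always pays $\varepsilon$ and all other arms pay $0$. The human $\mathcal H_i$ draws $(c,F)$ uniformly subject to $i\in F$. She picks the higher-ranked arm on each menu, with two exceptions:

- On the $n$th showing of $\{i,c\}$, she picks $i$ if $n>n_1$.
- On the $n$th showing of $\{i,j\}$ with $j\in F$, she picks $i$ if $n>n_0$.

**Lemma 1.** *Suppose an assistant has expected regret at most $z/8$ with every flawless human on every instance. Then for some $i$, its expected regret with $\mathcal H_i$ on $I_i$ is at least $\varepsilon T/8$.*

*Proof.* Draw $(c,F)$ uniformly, and then draw $i$ uniformly from $F$. Conditionally on $i$, the law of $(c,F)$ is the one used by $\mathcal H_i$.

Consider a *reference run* in which the human follows the ranking without exceptions. Given $(c,F)$, this run is independent of $i$. Let $Z$ count its menus that omit $c$. On the instance where $c$ pays $1$ and all other arms pay $0$, this human is flawless and the regret equals $Z$. Hence $\mathbb EZ\le z/8$.

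In the reference run, let $N_1$ count the showings of $\{i,c\}$, and let $N_0$ count the showings of $i$ with another member of $F$. Averaging over $i\in F$ gives $\mathbb EN_1\le T/k$ and $\mathbb EN_0\le2\mathbb EZ/k\le z/(4k)$. By Markov's inequality, each of the events $N_1>n_1$, $N_0>n_0$ and $Z>T/2$ has probability at most $1/4$.

If none of them occurs, the run with $\mathcal H_i$ and the same seed never triggers an exception, so it equals the reference run. Arm $c$ is then pulled at least $T/2$ times, at cost $\varepsilon$ each. ∎

**Proposition 1.** *Under the hypothesis of Lemma 1, some instance and some human who is $g$-rational in expectation force expected regret at least $\rho/128$, where*
$$\rho=\min\{T,\;Kk\,g(T/k),\;KT\,g(z/k)/z\}.$$

*Proof.* Take $\varepsilon=\rho/(16T)$. It remains to check that $\mathcal H_i$ satisfies Definition 2 on $I_i$. Only pairs $\{i,j\}$ carry regret. For fixed $j\ne i$,
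$$\Pr(j=c)=\tfrac1{K-1}\le\tfrac2K,\qquad\Pr(j\in F)=\tfrac{k-1}{K-1}\le\tfrac kK.$$
So by (1), under any assistant,
$$\mathbb E\,\Gamma_{ij}[n]\le\varepsilon\left(\frac2K\cdot\frac{n_1}{g(n_1)}+\frac kK\cdot\frac{n_0}{g(n_0)}\right)g(n)\le\left(\frac12+\frac1{16}\right)g(n).$$
The last step uses $g(n_1)\ge g(T/k)$ and the second and third entries of $\rho$. ∎

*Proof of the lower bound in Theorem 4.1.* For $k\le K-1$, take $z=\min\{T,x_k,y_k\}$. Since $z\le x_k$, we have $KTg(z/k)/z\ge z$, so $\rho\ge z$. Either a flawless human forces regret above $z/8$, or Proposition 1 gives regret at least $z/128$. Omitting $k=K$ from the maximum loses at most a factor of $2$, because $x_{K-1}\ge x_K$ and $y_{K-1}\ge y_K/2$. ∎

### A.2 The Cost of Not Knowing $g$

**Corollary 2.** *(a) Let $1\le\lambda\le T/(8K)$. An assistant with expected regret at most $\lambda K$ on flawless humans has worst-case expected regret $\Omega(\min\{T/\lambda,K^2g(T/K)\})$ for every $g$.*

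*(b) At $T=K^4$, every assistant exceeds $R_g^*$ by a factor $\tilde\Omega(K^{1/5})$ for $g(t)=\min\{t,1\}$ or for $g(t)=\sqrt t$.*

*Proof.* For (a), apply Proposition 1 with $z=8\lambda K$ and $k=K-1$, using $g(z/k)\ge1$.

For (b), we may assume $K\ge4$. By Theorem 4.1, the two minimax values are $\tilde O(K^2)$ and $\tilde O(K^{3.2})$. If some flawless human forces regret above $K^{2.2}$, we are done. Otherwise Proposition 1, with $z=8K^{2.2}$ and $k=\lfloor K^{0.9}\rfloor$, gives regret $\Omega(K^{3.45})$ for $g(t)=\sqrt t$. ∎

Proposition 4 below shows that the plain assistant matches (a) for constant $\lambda$, up to a factor $O(\Lambda)$.

### A.3 Humans Who Are Rational on Every Instance

**Proposition 2.** *The bound $\Omega(\Psi_g(K,T))$ holds even for humans with $\mathbb E\,\Gamma_{ij}[n]\le g(n)+O(\sqrt n)$ on all instances.*

*Proof.* Each human in Appendix A.1 follows a script designed for one deterministic instance. Modify her as follows, separately on each pair. On showings $4J^2$ and $4J^2+1$, for $J=1,2,\dots$, she pulls the lower-indexed and the higher-indexed arm, respectively. If a reward ever differs from its intended value, she switches permanently to a two-armed algorithm with expected regret $O(\sqrt n)$ for all $n$. EXP3 with a decreasing learning rate is one such algorithm [Bubeck and Cesa-Bianchi, 2012, Theorem 3.1].

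On the intended instances she never switches. The forced pulls agree in the two runs of Lemma 1, and the reference regret is still at least $Z$. At most a quarter of the showings of $\{i,c\}$ force a pull of $i$. The lower bound therefore retains at least $3/4$ of its value.

Now take any instance and any pair. Let $p$ be the larger of the two arms' probabilities of an unintended reward. Both means are within $p$ of their intended values, so each scripted choice costs at most $2p$ more than intended. If $p>0$, she switches by showing $5J^2$, where $J$ is geometric with mean $1/p$. The extra cost is at most
$$2p\,\mathbb E\min\{n,5J^2\}\le2p\sqrt{5n}\,\mathbb EJ=2\sqrt{5n}.$$
Forced pulls and play after the switch add $O(\sqrt n)$. ∎

### A.4 A Lower Bound for Light Tails

**Proposition 3.** *Let $K\ge3$ and $T\ge K\ln^3K$. Consider humans such that, for every pair, horizon and $\delta\in(0,1)$, the regret on the pair is at most $\sqrt{N\ln(1/\delta)}$ with probability at least $1-\delta$, where $N$ is its number of showings. Every assistant has expected regret at least $\sqrt{KT\ln K}/256$ with some such human.*

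*Proof.* Take $z=\sqrt{KT\ln K}$, $k=K-1$ and $\varepsilon=z/(16T)$. Flawless humans qualify, so we may assume the hypothesis of Lemma 1. Let the human be $\mathcal H_i$ with probability $1/2$ and flawless otherwise. For some $i$, the expected regret is at least $z/256$.

Direct substitution gives $\varepsilon^2n_0\le\ln2$ and $\varepsilon^2n_1\le\ln K$. Since $\min\{N,n\}\le\sqrt{Nn}$, the regret on a pair $\{i,j\}$ is

- zero with probability at least $1/2$,
- at most $\sqrt{N\ln2}$ with probability at least $1-\frac1{2(K-1)}\ge1-\frac1K$,
- always at most $\sqrt{N\ln K}$.

These cover $\delta\ge1/2$, $1/K\le\delta<1/2$ and $\delta<1/K$, respectively. ∎

## B Max-Finding With Expected Error Bounds

This section analyzes Stage 1. Let $Y_i$ be the maximum of $0$ and of $\mu_i-\mu_j$ over the arms $j$ that beat $i$ in that stage. Set $\eta=2(L+1)g(bm)/m$ if $k<K$, and $\eta=0$ if $k=K$.

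**Lemma 2.** *Stage 1 takes at most $KmL(L+2)$ rounds and shows each pair at most $bm$ times. Moreover, $\mathbb E[Y_i\mid\pi]\le\eta$ for every arm $i$.*

*Proof.* For $k=K$ no match is played. Otherwise, no pair meets twice, and every match has length at most $bm$. Round $r$ of a knock-out on a block $B$ has at most $|B|/2^r$ matches, so the knock-outs take at most $KmL$ rounds in total. Matches between block winners take at most $kbmL(L+1)/2\le KmL(L+1)$ rounds.

Given $\pi$, the opponent of $i$ in round $r$ belongs to a fixed set of at most $2^r$ arms. Its opponents as a block winner belong to its own list. Summing Observation 1 over all these possible opponents gives
$$\mathbb E[Y_i\mid\pi]\le\sum_{r<L}2^r\,\frac{2g(2^rm)}{2^rm}+b\,\frac{2g(bm)}{bm}\le\eta.\qquad∎$$

For a threshold $\theta$, call an arm *good* if its mean exceeds $\theta$, and *bad* otherwise. A slot *fails at $\theta$* if its prefix $A_\ell$ contains a good arm but its delegate is bad. An arm is a *record* if its mean strictly exceeds all means in earlier blocks of its list. The records are determined by $\pi$ and the instance.

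**Lemma 3.** *If a slot fails at $\theta$, then its list contains a record $i$ with $\mu_i-Y_i\le\theta<\mu_i$.*

*Proof.* Let $B_r$, with $r\le\ell$, be the first block containing a good arm. All its good arms are records, so it suffices to find one that lost to a bad arm.

If the winner of $B_r$ is bad, such a loss occurred in the knock-out. If the winner is good but not accepted, it lost to the winner of an earlier block, which is bad. If it is good and accepted, then the bad delegate is a later accepted arm, and so beat it. ∎

## C Proof of the Main Result

**Proposition 4.** *For $k\in[K]$ and an integer $1\le m\le2T/K$, Algorithm 1 satisfies*
$$\mathbb ER(T)=O(\Lambda^4)\left(Km+\frac Tm\,g\!\left(\frac{Km}k\right)+Kk\,g\!\left(\frac Tk\right)\right).$$
*The plain assistant has expected regret $O(\Lambda K^2g(T/K))$, and at most $K+1$ with a flawless human.*

*Proof.* Let Stage 2 run for a full $T$ steps, which can only increase regret. We use three definitions, each determined by $\pi$ and the instance.

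- $H(i)$ is the number of lists containing an arm of mean at least $\mu_i$.
- $P_i$ is the set of arms $j$ such that $j$ and all arms before it in its list have means below $\mu_i$.
- An ordered pair $(i,j)$ with $\mu_i>\mu_j$ is *exposed* if $i$ is a record or $j\in P_i$.

We first show that records and exposed pairs have small total weight.

**Claim 1.**
$$\omega_1:=\mathbb E\sum_{i\text{ record}}\frac1{H(i)}\le(L+1)(1+\ln K),$$
$$\omega_2:=\mathbb E\sum_{(i,j)\text{ exposed}}\frac1{H(i)}\le(L+5)K(1+\ln K).$$

*Proof.* Condition on the contents of the lists, which fixes every $H(i)$. Sort the lists by decreasing best mean. Every arm $i$ in the $a$th list has $H(i)\ge a$. For $\ell\ge1$, each of the at most $2^{\ell-1}$ positions in $B_\ell$ holds a record with probability at most $1/(2^{\ell-1}+1)$. So a list has at most $L+1$ records in expectation. Summing $(L+1)/a$ over $a$ bounds $\omega_1$.

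For $\omega_2$, remove the conditioning and fix $i$. Let $G$ be the set of arms with mean at least $\mu_i$, and let $h=|G|$. For each position $y$ of list $a$, let $E_{a,y}$ be the event that the first $y$ positions of that list avoid $G$. Then $|P_i|=\sum_{a,y}\mathbf 1[E_{a,y}]$. Since $\Pr(E_{a,y})\le(1-h/K)^y$,
$$\sum_{a,y}\Pr(E_{a,y})\le\min\{K,\;kK/h\}.$$

Given $E_{a,y}$, the arms of $G$ occupy uniformly random distinct positions among the other $K-y$. Two given arms of $G$ share a list with probability at most $3/k$. This is trivial if $k\le3$ or $b=1$. Otherwise $K\ge k(b-1)+1$ bounds the probability by
$$\frac{b-1}{K-b-1}\le\frac1{k-2}\le\frac3k.$$

Let $h_{a'}$ count the arms of $G$ in list $a'$. Cauchy–Schwarz gives $1/H(i)\le\sum_{a'}h_{a'}^2/h^2$, so $\mathbb E[1/H(i)\mid E_{a,y}]\le1/h+3/k$. Therefore
$$\mathbb E\frac{|P_i|}{H(i)}\le\min\left\{K,\frac{kK}h\right\}\left(\frac1h+\frac3k\right)\le\frac{4K}h.$$
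The $r$th best arm has $h\ge r$. Summing over $i$ gives $\omega_2\le K\omega_1+4K(1+\ln K)$. ∎

Now fix $\theta\in[0,\mu^*)$. Let $H_\theta\ge1$ be the number of lists containing a good arm. Note that $H_\theta\ge H(i)$ whenever $\theta<\mu_i$. In each of these lists, the *anchor* is the lowest-level slot whose prefix contains a good arm. Among the steps of Stage 2, let

- $N_\theta$ count those where the champion is bad and the slot is an anchor,
- $V_\theta$ count those whose slot fails at $\theta$,
- $M_\theta$ count those where the human picks a bad $j$ over a good $i$, with $(i,j)$ exposed.

**Claim 2.** $N_\theta\le1+V_\theta+M_\theta$.

*Proof.* Call a step a *rise* if the champion changes from bad to good, and a *fall* if it changes from good to bad. There is at most one more rise than there are falls.

Consider a step counted by $N_\theta$. If its delegate is bad, the slot fails. If the delegate is good, it is a record, so the step is either a rise or counted by $M_\theta$.

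Next consider a fall from $i$ to a delegate $j$. If the slot does not fail, its whole prefix is bad, so $j\in P_i$. Every fall is thus counted by $V_\theta$ or $M_\theta$.

Falls start with a good champion, and steps counted by $N_\theta$ start with a bad one. No step is therefore charged twice. ∎

The slot at step $t$ is independent of $(\pi,c_t)$, and given these it is an anchor with probability $H_\theta/\sigma$. Since $\Delta_c=\int_0^{\mu^*}\mathbf 1[\mu_c\le\theta]\,d\theta$,
$$\mathbb E\sum_{t=1}^T\Delta_{c_t}=\mathbb E\int_0^{\mu^*}\frac{\sigma N_\theta}{H_\theta}\,d\theta\le\sigma+\mathbb E\int_0^{\mu^*}\frac{\sigma V_\theta}{H_\theta}\,d\theta+\mathbb E\int_0^{\mu^*}\frac{\sigma M_\theta}{H_\theta}\,d\theta.$$

*Failing slots.* Given $\pi$ and Stage 1, each slot is drawn $T/\sigma$ times in expectation. A list has $L+1$ slots. By Lemma 3, they fail only on intervals $[\mu_i-Y_i,\mu_i)$ belonging to its records $i$, and on such an interval $H_\theta\ge H(i)$. By Lemma 2, the term containing $V_\theta$ is at most
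$$(L+1)T\;\mathbb E\sum_{i\text{ record}}\frac{Y_i}{H(i)}\le(L+1)T\eta\,\omega_1.$$

*Mistakes.* Let $n_{ij}$ be $bm$ plus the number of steps whose slot belongs to the list of $i$ or the list of $j$. This bounds the total number of showings of $\{i,j\}$. It depends only on the seed, and $\mathbb E[n_{ij}\mid\pi]\le bm+2T/k$. A choice of $j$ over $i$ contributes to $M_\theta$ only for $\theta\in[\mu_j,\mu_i)$. So the term containing $M_\theta$ is at most
$$\sigma\,\mathbb E\sum_{(i,j)\text{ exposed}}\frac{\Gamma_{ij}[n_{ij}]}{H(i)}\le\sigma\,\omega_2\,g(bm+2T/k).$$
Here we applied Definition 2 conditionally on the seed, and then Jensen's inequality conditionally on $\pi$.

The regret of Stage 2 is $\sum_t\Delta_{c_{t+1}}\le1+\sum_t\Delta_{c_t}$. Adding the length of Stage 1,
$$\mathbb ER(T)\le KmL(L+2)+1+\sigma+(L+1)T\eta\,\omega_1+\sigma\,\omega_2\,g(bm+2T/k).$$
The general bound follows from Claim 1, $L=O(\Lambda)$ and $bm\le2Km/k\le4T/k$. For the plain assistant, $L=\eta=0$ and $\sigma=K$. If the human is also flawless, then $V_\theta=M_\theta=0$, which leaves $K+1$. ∎

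*Proof of the upper bound in Theorem 4.1.* Write $\Psi=\Psi_g(K,T)$. If $\Psi=T$ there is nothing to prove, and if $y_K\le\Psi$ the plain assistant suffices. So assume $\Psi<\min\{T,y_K\}$.

If $x_1<T$, then $x_1=KTg(x_1)/x_1\ge Kg(T)=y_1$. Hence $\Psi\ge\min\{T,y_1\}$ in all cases, which gives $K\le y_1\le\Psi$.

Let $k\ge2$ be the smallest index with $y_k>\Psi$. Then $y_k\le2y_{k-1}\le2\Psi$, and the definition of $\Psi$ forces $x_k\le\Psi$. Take $m=\lceil\Psi/K\rceil$, so that $x_k\le Km\le2\Psi\le2T$. From $Km\ge x_k$ we get $(T/m)\,g(Km/k)\le Km$. Each of the three terms in Proposition 4 is thus at most $2\Psi$. ∎

*Proof of Corollary 1.* Here $y_k=KT^\alpha k^\gamma$ increases in $k$, and $x_k=(KTk^{-\alpha})^{1/(1+\gamma)}$ decreases. As functions of real $k$ they meet at $k_*=(T^\gamma/K)^{\gamma/(1+\gamma^2)}$, with common value $\psi=T(K/T^\gamma)^{1/(1+\gamma^2)}$.

- If $k_*<1$, then $x_1$, $y_1$ and $\psi$ all exceed $T$, so $\Psi=T$.
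- If $1\le k_*\le K$, then $\psi/2\le\Psi\le\psi\le\min\{T,y_K\}$.
- If $k_*>K$, then $\Psi=y_K\le\psi\le T$.

In each case $\Psi=\Theta(\min\{T,\psi,y_K\})$. ∎

## D An $\tilde O(Kg(T/K))$ Bound for Separable Humans

*Proof of Theorem 4.2.* Fix a phase $s$, and put $m=2^s$ and $\tau=g(m)/m$. We read $\Gamma_{ij}[m]$ from the tapes, whether or not the pair is shown. Its expectation is at most $g(m)$, by Definition 2 applied to an assistant that shows only that pair.

By induction on height, $\mathrm{Find}(v,W)$ returns $w(v)$ if $w(v)\in W$, and $\bot$ otherwise. Indeed, a child $u$ succeeds exactly when $w(u)\in W$ and $w(\bar u)$ does not beat $w(u)$. The phase therefore computes the winner of the full bracket.

For disjoint nodes $u,v$, define $f(u,v)=2\Gamma_{w(u),w(v)}[m]/m$. The two winners depend only on tapes inside $u$ and inside $v$, which are independent of the tapes between $u$ and $v$. Thus
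$$\mathbb Ef(u,v)\le2\tau.\tag{2}$$
Let $e(v)=\max_{i\in v}\mu_i-\mu_{w(v)}$. Applying Observation 1 and (2) along the fixed path from the best leaf of $v$ up to $v$ gives $\mathbb Ee(v)\le2D\tau$. Applied to the root in the previous phase, this shows that the starting arm $c$ has $\mathbb E\Delta_c\le4D\tau$. The same bound holds in phase $0$, where $\tau\ge1$.

For a non-root node $u$, let $U(u)$ consist of $u$ and the siblings of its proper non-root ancestors. These are at most $D$ pairwise disjoint nodes. Set
$$Z_u=\sum_{v\in U(u)}e(v)+\sum_{\{v,v'\}\subseteq U(u),\;v\ne v'}f(v,v').$$
Then $\mathbb EZ_u\le3D^2\tau$.

**Claim 3.** *If $u$ is scanned, then $\Delta_{w(u)}\le\Delta_c+Z_u$.*

*Proof.* A node scanned directly by the climb contains $c$. Suppose instead that $u$ is scanned inside $\mathrm{Find}(v,W)$. Then $W=\mathrm{Scan}(u')$ for a sibling $u'$ of a proper ancestor of $u$, and $w(u)\to w(u')$.

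Repeat this argument with $u'$. Depth decreases at each repetition, so we obtain a chain of distinct nodes of $U(u)$ ending at a node $u''$ that contains $c$. We have $\Delta_{w(u'')}\le\Delta_c+e(u'')$. By Observation 1, each link of the chain adds at most the corresponding $f$. ∎

Every round of the phase shows a pair $\{w(u),j\}$, with $u$ scanned and $j\in\bar u$, as one of its first $m$ showings. The regret of the phase is therefore at most
$$\sum_{u\ne\text{root}}\;\sum_{j\in\bar u}\Big(m(\Delta_c+Z_u)+\Gamma_{w(u),j}[m]\Big).$$
This sum has a fixed index set of size at most $KD$. Applying (2) to $u$ and the leaf $j$, each term has expectation at most $(4D+3D^2+1)g(m)\le8D^2g(m)$.

Finally, the climb alone brings $K-1$ distinct pairs to $2^s$ showings each. So phase $s\ge1$ begins within the horizon only if $(K-1)2^{s-1}<T$, which implies $2^s\le4T/K$. Summing over phases completes the proof. ∎
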